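\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\thin}{\operatorname{thin}}
\newcommand{\wide}{\operatorname{wide}}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}

\begin{document}
\title{Long Minimal Windows of Episodes:\\
A Square Law and the Limits of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An episode can be declared significant when its minimal windows are much
shorter or much longer than the independence model predicts. The known methods
for computing this prediction use machines that may be exponentially larger than
the episode. We ask how well the probability that a minimal window is longer
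than $k$ can be approximated in polynomial time, for episodes with $n$ distinct
labels and $k$ given in unary.

For equally likely symbols we prove a square law. Up to an explicit correction
and a factor $\exp(O(n^{1/3}\ln^2(n+k)))$, this probability is the square of the
probability that a fixed window of length $k$ misses the episode. This gives a
randomized polynomial-time approximation within such a factor.

We then show that the exponent $1/3$ is optimal: approximation within
$\exp(n^{1/3-\epsilon})$ is NP-hard, even when $k=O(n^2)$ exceeds the expected
length by at most an arbitrarily small fixed percentage. If two symbols are rarer
than the others by any fixed ratio, then even the factor $\exp(n^{1-\epsilon})$
is NP-hard to achieve.
\end{abstract}

\section{Introduction}
An episode is a set of events together with constraints on their
order~\cite{mannila}. Tatti~\cite{tatti09} proposed judging an episode by the
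lengths of its minimal windows, the stretches of a sequence that contain the
episode and cannot be shortened. This requires the distribution of these lengths
when the symbols are independent. Tatti computes it exactly with finite state
machines built from sub-episodes, and notes that repeated labels can make the
machines explode.

Even without repeated labels there may be exponentially many sub-episodes. It is
natural to hope that this cost disappears if we accept an approximation. With
distinct labels, minimal windows are recognized by a greedy scan. Moreover, as we
will see, the probability that a \emph{fixed} window misses the episode has a
fully polynomial randomized approximation scheme.

In this paper we show that long minimal windows admit no such scheme unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, and we determine how much accuracy is
possible. We measure error by ratios, since small $P$-values are compared by
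their orders of magnitude.

\begin{example}
Let every symbol have probability $p$, and consider the episode $a\to b$. A window
of length $k$ misses it with probability $(1-p)^k+kp(1-p)^{k-1}$. A minimal
window is longer than $k$ with probability $(1-2p)^{k-1}$. In the first case one
symbol must be avoided at each position, and in the second case two. For small
$p$ the second probability decays about twice as fast.
\end{example}

The factor two has a general cause. A long minimal window keeps two greedy scans
waiting, one that reads the first symbol and one that skips it, and the second
must never catch up with the first. For equally likely symbols and $n$ nodes, we
show that the last requirement costs at most about $\exp(n^{1/3})$, up to
logarithms in the exponent. We then construct episodes in which nearly this whole
cost is paid if a given formula is unsatisfiable, and little of it otherwise.
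Thus one exponent governs both the probabilistic law and the computational
problem.

Sections~\ref{sec:prel} and~\ref{sec:results} give the definitions and the
results. In Section~\ref{sec:weights} we describe the two scans by independent
weights. We prove the square law in Section~\ref{sec:square} and the hardness
results in Section~\ref{sec:hard}. Related work and discussion follow in
Sections~\ref{sec:related} and~\ref{sec:concl}.

\section{Preliminaries and Notation}
\label{sec:prel}
An \emph{episode} $G$ is a directed acyclic graph whose nodes are labeled by
symbols of an alphabet $\Sigma$. Throughout, the labels are \emph{distinct}, so
we regard the node set $V$ as a subset of $\Sigma$. We assume $n=|V|\ge3$. Unless
other endpoints are given, a \emph{path} leads from a source to a sink.

A sequence \emph{covers} $G$ if we can choose an occurrence of every node so that
parents precede their children. It is a \emph{minimal window} if it covers $G$
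and no proper contiguous part of it does.

A \emph{greedy run} reads a sequence and matches each node at its first
occurrence after all its parents have been matched. By induction, every node is
matched as early as possible, so the run finishes if and only if the sequence
covers $G$. The \emph{first run} reads the whole sequence and the \emph{second
run} skips the first symbol. At any moment, the nodes matched by the second run
have also been matched by the first. A sequence is a minimal window exactly when
the first run finishes at the last symbol and the second does not finish.

In the \emph{independence model} the symbols are drawn independently with
positive probabilities $p(a)$. Let $p$ and $p_{\min}$ be the largest and smallest
probability of a node. We assume $p\le1/3$. The model is \emph{uniform} if
$p(a)=1/|\Sigma|$ for all $a$.

Let $w_j$ be the probability that a random sequence of length $j$ is a minimal
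window, and let $A(k)=\sum_{j>k}w_j$. This is the probability that a minimal
window longer than $k$ starts at a given position of an infinite sequence. The
distribution studied in~\cite{tatti09} and its upper tail are
\[
 p_G(j)=w_j/A(0),\qquad q(k)=A(k)/A(0).
\]
We write $\mu_G$ for the mean of $p_G$. Finally, $B(k)$ is the probability that a
random sequence of length $k$ does not cover $G$. We write $f\asymp g$ if $f/g$
lies between positive constants.

\section{The Probability of a Long Window}
\label{sec:results}
Our first result relates minimal windows to fixed windows.

\begin{theorem}[square law]
\label{thm:square}
In the uniform model, for every episode with $n\ge3$ distinct labels and every
$k\ge1$,
\[
 q(k)=B(k)^2\left(\frac{1-2p}{(1-p)^2}\right)^{k}e^{E},
\]
where $|E|=O(n^{1/3}\ln^2(n+k))$ with an absolute constant. The exponent $1/3$
cannot be decreased.
\end{theorem}

In the computational problem the input consists of $G$, the alphabet with its
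probabilities, and $k$ in unary. To approximate $q(k)$ \emph{within} $\rho$ is to
output a number between $q(k)/\rho$ and $\rho q(k)$.

\begin{theorem}
\label{thm:uniform}
Consider episodes with distinct labels in the uniform model.
\begin{enumerate}
\item[(a)] A randomized polynomial-time algorithm approximates $q(k)$ within
$\exp(O(n^{1/3}\ln^2(n+k)))$ with probability at least $3/4$.
\item[(b)] For all fixed $\epsilon,\delta>0$ it is NP-hard to approximate $q(k)$
within $\exp(n^{1/3-\epsilon})$, even if $\Sigma=V$, $k=O(n^2)$ and
$k\le(1+\delta)\mu_G$.
\end{enumerate}
\end{theorem}

A very small departure from uniformity changes the exponent from $1/3$ to $1$.

\begin{theorem}
\label{thm:rare}
Fix $\epsilon>0$ and a rational $\theta\in(0,1)$. Suppose that two symbols have
probability $\theta p$ and all others have probability $p$. Then it is NP-hard to
approximate $q(k)$ within $\exp(n^{1-\epsilon})$, even for episodes with distinct
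labels, $\Sigma=V$ and $k=O(n^2)$.
\end{theorem}

For these instances the constant answer $1$ is correct within $e^{O(n)}$, by
part~(iii) of the following lemma.

\begin{lemma}
\label{lem:basic}
Let $k_0=\lceil 2n/p_{\min}\rceil$. Then
\begin{enumerate}
\item[(i)] $A(k)\le B(k)\le2^{-\floor{k/k_0}}$,
\item[(ii)] $p_{\min}/(6n)\le A(0)\le np$,
\item[(iii)] $A(k+1)\ge(1-2p)A(k)$ and $B(k+1)\ge(1-p)B(k)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
A greedy run needs at most $n/p_{\min}$ symbols on average, so $B(k_0)\le1/2$.
Splitting a sequence into blocks gives the second inequality of~(i), and the
first is immediate. A covering sequence contains a minimal window, so
$k_0A(0)\ge1/2$. A minimal window begins with a node, so $A(0)\le np$.

Consider a minimal window with last symbol $z$. Just before $z$, the second run
lacks some node $z'\ne z$, as otherwise it would finish. Inserting any symbol
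other than $z,z'$ at this place gives a minimal window. Hence
$w_{j+1}\ge(1-2p)w_j$. Similarly, a sequence that does not cover $G$ can be
extended by any symbol other than one chosen unmatched node.
\end{IEEEproof}

\section{Greedy Runs as Weighted Paths}
\label{sec:weights}
It is easier to work in continuous time. Put the first symbol of an infinite
random sequence at time $0$, and the others at the points of an independent
Poisson process of rate $1/p$. After time $0$ the nodes then occur as independent
Poisson processes with rates $r_v=p(v)/p$.

Let $\hat A(t)$ be the probability that a minimal window starts at time $0$ and
ends after time $t$. Let $\hat B(t)$ be the probability that the symbols in
$(0,t]$ do not cover $G$. If $N$ is Poisson with mean $t/p$, then
\begin{equation}
\label{eq:poisson}
 \hat A(t)=\operatorname{E}A(N+1),\qquad \hat B(t)=\operatorname{E}B(N).
\end{equation}

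\begin{lemma}
\label{lem:transfer}
If $p^2k=O(1)$, then $\hat A(pk)\asymp A(k)$ and $\hat B(pk)\asymp B(k)$.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{lem:basic}(iii), both $\ln A$ and $\ln B$ change by at most $4p$
per step. For $N$ Poisson with mean $k$ we have
$\operatorname{E}e^{4p|N-k|}=e^{O(1+p^2k)}$. This gives the upper bounds, and
Jensen's inequality gives the lower bounds.
\end{IEEEproof}

Given weights $x\in[0,\infty)^V$, define the beginning and the end of a node by
\[
 b_v(x)=\max_{u\to v}e_u(x),\qquad e_v(x)=b_v(x)+x_v,
\]
with $b_v=0$ for a source. Then $T(x)=\max_ve_v(x)$ is the largest total weight
$x(C)$ of a path $C$. Write $x^o$ for $x$ with the weight of $o$ set to zero, and
$D_{<v}$ for the part of a path $D$ that precedes $v$.

We say that weights $y$ \emph{trail} weights $x$ from a source $o$ if some path
$D$ starting at $o$ satisfies
\begin{equation}
\label{eq:trail}
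\begin{split}
 y(D)&>T(x),\\
 y(D_{<v})&\ge e_v(x)\quad\text{for all }v\in D\setminus\{o\}.
\end{split}
\end{equation}
Although the two runs read the same symbols, we can describe them by independent
weights.

\begin{proposition}
\label{prop:two}
Let all $x_v$ and $y_v$ be independent and exponential with rate $r_v$. For a
source $o$, let
\[
 R_o(t)=\Pr\bigl(T(x^o)>t\text{ and }y\text{ trails }x^o\text{ from }o\bigr).
\]
Then $\hat B(t)=\Pr(T(x)>t)$ and $\hat A(t)=\sum_op(o)R_o(t)$.
\end{proposition}

\begin{IEEEproof}
The time at which a run starts to wait for $v$ depends only on the occurrences of
the ancestors of $v$. Exposing the nodes in topological order shows that the
waiting times of one run are independent exponentials. This proves the first
claim.

If the first symbol is not a source, the two runs coincide. Suppose it is the
source $o$. Let $b_v\le b'_v$ be the times at which the two runs start to wait
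for $v$, and $e_v\le e'_v$ the times at which they match it. For $v\ne o$ put
$x_v=e_v-b_v$. For every $v$ let $y_v$ be the time from $\max(e_v,b'_v)$ to the
next occurrence of $v$. The same exposure and lack of memory show that these are
independent exponentials. We have $e_v=e_v(x^o)$, $e'_o=y_o$, and for $v\ne o$,
\[
 e'_v=\begin{cases}e_v&\text{if }b'_v<e_v,\\ b'_v+y_v&\text{otherwise.}\end{cases}
\]
A minimal window starts at time $0$ exactly when the second run finishes later
than the first, and then it ends at $T(x^o)$.

Suppose this happens, and start from the sink at which the second run finishes.
Whenever $v\ne o$ and $e'_v>e_v$, some parent $u$ satisfies
$e'_u=b'_v\ge e_v>e_u$, and $e'_v=e'_u+y_v$. Following these parents leads to $o$
and yields a path satisfying Eq.~\ref{eq:trail}. Conversely, along such a path
induction gives $b'_v\ge y(D_{<v})\ge e_v$. Hence the second run finishes no
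earlier than $y(D)>T(x^o)$.
\end{IEEEproof}

\section{The Square Law}
\label{sec:square}
In this section the model is uniform, so all rates equal $1$.

\subsection{Separating Two Slow Runs}

\begin{proposition}
\label{prop:square}
For all $t\ge0$,
\[
 e^{-O(n^{1/3}\ln^2(n+t))}\hat B(t)^2\le\max_oR_o(t)\le\hat B(t)^2.
\]
\end{proposition}

The upper bound holds because the event defining $R_o(t)$ implies the independent
events $T(x)>t$ and $T(y)>t$.

For the lower bound we take two slow weight vectors that agree at roughly
$1/\eta$ checkpoints, and pull them apart by changing the speed of time by a
fraction $\eta$. Up to logarithms, agreement costs $e^{-1/\eta}$ and the change
of speed costs $e^{-\eta^2n}$. We therefore set $\eta=n^{-1/3}$.

\begin{IEEEproof}[Proof of the lower bound]
\emph{Step 1: checkpoints.}
Let $Z=4(n+t)$, and let $\Omega$ consist of the positive vectors with $T(x)>t$
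and $\sum_vx_v\le Z$. Since
\[
 \Pr\Bigl(\sum_vx_v>Z\Bigr)\le2^ne^{-Z/2}\le e^{-t}/2\le\hat B(t)/2,
\]
we have $\Pr(\Omega)\ge\hat B(t)/2$. For $x\in\Omega$ put $\tau=\floor{T(x)}$ and
\[
 h(s)=\max\{0,\min(s,\tau-s)\}.
\]
Define grid points by $\sigma_0=0$ and $\sigma_{j+1}=\sigma_j+1+\eta h(\sigma_j)$.
The step length is multiplied by $1+\eta$ at each step within $[0,\tau/2]$, and
by $1-\eta$ at each step within $[\tau/2,\tau]$. So the number of grid points
below $\tau+1$ is at most $J=O(\eta^{-1}\ln Z)$.

Choose a heaviest path $C(x)$ by a fixed rule. The intervals $[b_v(x),e_v(x))$ of
its nodes partition $[0,T(x))$. \emph{Mark} its last node and each of its nodes
whose interval contains a grid point. In particular, its first node is marked.
The \emph{type} of $x$ consists of
\begin{itemize}
\item $\tau$, the marked nodes, and $\floor{b_v(x)}$ and $\floor{e_v(x)}$ for each
marked node $v$;
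\item the numbers $n_1$ and $n_2$ of nodes of $G$ that end in $(0,\tau/2)$ and in
$(\tau/2,\tau)$;
\item $\floor{\omega(x)}$, where
$\omega(x)=\sum_{v\in V}\bigl(h(e_v(x))-h(b_v(x))\bigr)$.
\end{itemize}
As $|\omega|\le Z$, there are $Z^{O(J)}$ types. The vectors of some type thus form
a set $\Omega_0$ with
\begin{equation}
\label{eq:type}
 \Pr(\Omega_0)\ge Z^{-O(J)}\hat B(t).
\end{equation}
Let $o$ be the first marked node of this type.

\emph{Step 2: changing the speed.}
The maps $\varphi_\pm(s)=s\pm\eta h(s)$ are strictly increasing and fix $0$ and
every $s\ge\tau$. For $x\in\Omega_0$ define
\[
 x^\pm_v=\varphi_\pm(e_v(x))-\varphi_\pm(b_v(x)).
\]
The beginnings and ends for $x^\pm$ are the images under $\varphi_\pm$ of those
for $x$. Hence $T(x^\pm)=T(x)$, the path $C(x)$ remains heaviest, and
$\sum_vx^\pm_v=\sum_vx_v\pm\eta\omega(x)$.

The map from weights to ends is injective and piecewise linear with determinant
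$1$. So $x\mapsto x^\pm$ is injective, with Jacobian
$(1\pm\eta)^{n_1}(1\mp\eta)^{n_2}$ almost everywhere. The density of $x$ is
$\exp(-\sum_vx_v)$, and $\omega$ varies by at most $1$ on $\Omega_0$. Therefore the
images $\Omega^\pm$ of $\Omega_0$ satisfy
\begin{equation}
\label{eq:warp}
 \Pr(\Omega^+)\Pr(\Omega^-)\ge e^{-\eta}(1-\eta^2)^n\Pr(\Omega_0)^2.
\end{equation}

Take any $x,y\in\Omega_0$ and let $D=C(y)$. We claim that for $v\in D$,
\begin{equation}
\label{eq:behind}
 e_v(x^-)\le e_v(x)\le
 \begin{cases}
 e_v(y^+)+1&\text{if $v$ is marked,}\\
 b_v(y^+)+2&\text{otherwise.}
 \end{cases}
\end{equation}
The marked case follows from equality of types. Otherwise let $u$ be the next
marked node on $D$. The interval $[b_v(y),b_u(y))$ contains no grid point, so it
lies in some $[\sigma_j,\sigma_{j+1}]$. Since $v$ is an ancestor of $u$,
\[
\begin{split}
 e_v(x)&\le b_u(x)\le b_u(y)+1\le\sigma_{j+1}+1\\
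 &=\varphi_+(\sigma_j)+2\le b_v(y^+)+2.
\end{split}
\]

\emph{Step 3: adjusting the second run.}
Obtain $y^*$ from $y^+$ by moving the integer part of the weight of every marked
node other than $o$ to $o$, and then adding $4$ to the weight of $o$. By
Eq.~\ref{eq:behind},
\begin{equation}
\label{eq:star}
 y^*(D_{<v})\ge e_v(x^-)\quad\text{for all }v\in D\setminus\{o\}.
\end{equation}
Also $y^*(D)\ge\tau+4$, and if the last node $v$ of $D$ differs from $o$, then
$y^*(D_{<v})\ge\tau+3$.

On each of $Z^{O(J)}$ pieces of $\Omega^+$ this map is a translation. Because the
rates are equal, it multiplies the density by $e^{-4}$. Its image $Y$ thus has
$\Pr(Y)\ge Z^{-O(J)}\Pr(\Omega^+)$.

\emph{Step 4: adjusting the first run.}
Set the weight of $o$ in $x^-$ to zero. The new finishing time $T'$ is attained at
a sink $z\ne o$. Let $i\ge0$ be the least integer with $T'+i>t$, and obtain $x^*$
by adding $i$ to the weight of $z$. Then $t<T(x^*)\le\tau+2$, and no node other
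than $z$ ends later than in $x^-$. If $z$ lies on $D$, it is the last node of
$D$. By Step~3, every $y^*\in Y$ trails every such $x^*$ from $o$.

There are at most $n(t+2)$ pairs $(z,i)$. Let $\Omega'\subseteq\Omega^-$
correspond to the most probable pair, and let $X'$ be its projection to the
coordinates other than $o$. Since $t<T(x^-)\le T'+x^-_o$, we have $x^-_o>i-1$ on
$\Omega'$. Hence $\Pr(\Omega')\le e^{1-i}\Pr(X')$. The corresponding vectors
$x^*$, with the zero coordinate omitted, form a translate $X$ of $X'$, and
\[
 \Pr(X)=e^{-i}\Pr(X')\ge\frac{\Pr(\Omega^-)}{en(t+2)}.
\]
Combining this with Eqs.~\ref{eq:type} and~\ref{eq:warp} gives
\[
 R_o(t)\ge\Pr(X)\Pr(Y)\ge Z^{-O(J)}(1-\eta^2)^n\hat B(t)^2.
\]
Finally, $J\ln Z=O(n^{1/3}\ln^2Z)$ and $(1-\eta^2)^n\ge e^{-2n^{1/3}}$.
\end{IEEEproof}

\subsection{Returning to Discrete Time}
Lemma~\ref{lem:transfer} handles $k=O(|\Sigma|^2)$. To handle every $k$, we first
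remove the exponential decay. Put
\[
 \tilde A(j)=A(j)/(1-2p)^j,\qquad\tilde B(j)=B(j)/(1-p)^j.
\]

\begin{lemma}
\label{lem:smooth}
For $f\in\{\tilde A,\tilde B\}$ and $j\ge0$,
\[
 0\le\ln f(j+1)-\ln f(j)=O\bigl(\min\{1/n,\ n/(j+1)\}\bigr).
\]
\end{lemma}

\begin{IEEEproof}
The lower bound is Lemma~\ref{lem:basic}(iii). The bound $O(1/n)$ holds because
$A$ and $B$ are nonincreasing and $p\le1/n$. It remains to prove the bound
$O(n/j)$ for $j\ge4n$.

Call a position \emph{idle} if neither run matches it. A minimal window of length
$i+1$ has at least $i+1-2n$ idle positions. They are interior, and deleting one
leaves a minimal window. Conversely, between two positions of a minimal window
the runs have matched sets $I'\subsetneq I\subsetneq V$. A minimal element of
$V\setminus I$ and a minimal element of $I\setminus I'$ are two symbols that would
not be idle if inserted there. Double counting gives
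\[
 (i+1-2n)w_{i+1}\le(i-1)(1-2p)w_i.
\]
Dividing by $i+1-2n$ and summing over $i>j$ proves the claim for $\tilde A$. The
same count with one run gives $(j+1-n)B(j+1)\le(j+1)(1-p)B(j)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the estimate in Theorem~\ref{thm:square}]
The minimum in Lemma~\ref{lem:smooth} is at most $(j+1)^{-1/2}$, so
$|\ln f(i)-\ln f(j)|=O(|\sqrt i-\sqrt j|)$. Let $N_\lambda$ be Poisson with mean
$\lambda\ge1$. Each fixed exponential moment of
$|\sqrt{N_\lambda}-\sqrt\lambda|\le|N_\lambda-\lambda|/\sqrt\lambda$ is bounded
uniformly in $\lambda$. Hence $\operatorname{E}f(N_\lambda)\asymp
f(\floor\lambda)$.

Set $t=k/(|\Sigma|-2)$. Absorbing the powers of $1-2p$ and $1-p$ into the Poisson
weights in Eq.~\ref{eq:poisson}, we get
\[
\begin{split}
 \hat A(t)&=(1-2p)e^{-2t}\operatorname{E}\tilde A(N_k+1)\asymp e^{-2t}\tilde A(k),\\
 \hat B(t)&=e^{-t}\operatorname{E}\tilde B(N_{k+t})\asymp e^{-t}\tilde B(k).
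\end{split}
\]
The last step uses Lemma~\ref{lem:smooth} and $tn/k\le3$. By
Propositions~\ref{prop:two} and~\ref{prop:square}, $\tilde A(k)$ equals
$p\tilde B(k)^2$ up to the stated error. Dividing by $A(0)$ and using
Lemma~\ref{lem:basic}(ii) completes the proof.
\end{IEEEproof}

\subsection{Approximating the Tail}
We use the theorem of Arenas et al.~\cite{arenas}: given a nondeterministic finite
automaton, $k$ in unary and $\alpha>0$, the number of accepted words of length $k$
can be estimated within $1+\alpha$, with probability at least $3/4$, in time
polynomial in the input size and $1/\alpha$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:uniform}(a)]
By induction, the greedy run matches $v$ at the first position by which every path
from a source to $v$ has appeared as a subsequence. So a sequence fails to cover
$G$ exactly when it misses some path. Take an automaton with states $V$, all
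accepting, and with the sources as initial states. In state $v$ the symbol $v$
moves it to any child of $v$, and other symbols leave it in place. It accepts
exactly the sequences that do not cover $G$. Hence $B(k)$ has a fully polynomial
randomized approximation scheme. Substitute its output into
Theorem~\ref{thm:square}.
\end{IEEEproof}

\section{Hardness of Approximation}
\label{sec:hard}
We reduce from \textsc{3Sat}. By padding, the formula has $m$ variables and $m$
clauses, and $m$ is large. Fix a rational $\theta\in(0,1)$. Constants in this
section may depend on $\theta$ and $\epsilon$, and $c$ denotes a positive constant
that may change from line to line. All rates equal $1$ until
Section~\ref{sec:rare}.

The episode will have two tracks. The first run chooses a truth assignment by
being slow along the upper track. The second run can cheaply trail it along the
lower track only by choosing a true literal in every clause. The runs could also
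share a track, so we add gates that force them to make the same choices when they
do. With $K$ gates this reduces the number of choices from $4^K$ to $2^K$.

\subsection{Constructing the Episode}
A \emph{thin layer} is one node and a \emph{wide layer} is two unconnected nodes.
A \emph{segment} is a sequence of layers of one kind, with all edges from each
layer to the next. To join one segment to another, we add all edges from the last
layer of the former to the first layer of the latter.

The weight of a layer is the largest weight in it. For a wide layer this is
distributed as a sum of independent exponentials with rates $1$ and $2$. The
logarithmic moment generating functions of the two kinds are thus
\[
 \psi_1(s)=-\ln(1-s),\qquad\psi_2(s)=\psi_1(s)+\psi_1(s/2).
\]
Let $M$ be a large integer. A segment with $aM$ layers of kind $i$ has
\[
 \text{\emph{fast time} }a\psi_i'(0),\quad
 \text{\emph{slow time} }a\psi_i'(\theta),\quad
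 \text{\emph{value} }a\psi_i(\theta).
\]
By direct calculation and strict convexity,
\begin{equation}
\label{eq:times}
 (1-\theta)\,\text{slow}\le\text{fast}<\text{value}/\theta<\text{slow},
\end{equation}
with equality on the left for thin segments.

Write $\thin(s)$ and $\wide(s)$ for segments with slow time $s$. Their values are
$\kappa_1s$ and $\kappa_2s$, where $\kappa_i=\psi_i(\theta)/\psi_i'(\theta)$. We
have $\kappa_1<\kappa_2$: this is equivalent to $g(\theta)<2g(\theta/2)$ for
$g(s)=-(1-s)\ln(1-s)$, which is strictly concave and vanishes at $0$. Fix a
rational $\beta>0$ with $\kappa_1(1+\beta)<\kappa_2$, and put
\[
 S=\thin(1+\beta),\qquad F=\wide(1).
\]
Thus $S$ has the larger slow time but the smaller value. By Eq.~\ref{eq:times},
both fast times are less than $\kappa_2/\theta<1$.

A \emph{gate} consists of two parallel lanes,
\[
\begin{array}{ll}
 \text{lane 0:}&S\to F\to F\to S,\\
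 \text{lane 1:}&F\to S\to S\to F,
\end{array}
\]
and two \emph{links}. One joins the first segment of lane 0 to the second of lane
1. The other joins the third segment of lane 1 to the fourth of lane 0.

A \emph{variable stage} consists of two parallel copies of $\thin(1)$, one for
each literal of the variable. A \emph{clause stage} consists of three such copies,
one for each literal of the clause. Choose an integer $\ell=O(m)$ with
\begin{equation}
\label{eq:ell}
 (\kappa_2-\kappa_1)\ell\ge1+2\kappa_1m/(1-\theta).
\end{equation}
The episode has a single source $o$, followed by two parallel tracks. Each track
consists of the following parts, joined in series.
\begin{center}
\begin{tabular}{cll}
\toprule
Part&Upper track&Lower track\\
\midrule
1&$K$ gates&$K$ gates\\
2&$F$, then $S$&$S$, then $F$\\
3&$\thin(\ell)$&$\wide(\ell+m)$\\
4&$m$ variable stages&$m$ clause stages\\
5&$\wide(\ell+m)$, then $\thin(m)$&$\thin(\ell+m)$\\
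\bottomrule
\end{tabular}
\end{center}
There are two more kinds of links. In part 2, we join the lower $S$ to the upper
$S$. If a literal of variable $i$ occurs in clause $j$, we join its segment in the
variable stage to its segment in the clause stage through a \emph{delay line}, a
thin segment with fast time
\[
 m-i+j-1+\theta/2.
\]

Let $H=\Theta(K+m)$ be the number of segments. We require $M\ge H^2m$, and $K$ and
$M$ will be bounded by fixed powers of $m$. We take $M$ to be a multiple of a
fixed integer, so that all layer counts and window lengths below are integers.

From now on a path is a path of layers, and $x_o=0$. There are at most $2^H$
paths, each with $O(HM)$ layers. The nodes of a layer have the same parents and
children, so $T(x)$ is still the largest weight of a path. Trailing can be bounded
in terms of layers as follows.
\begin{itemize}
\item[(N)] If $y$ trails $x$, then some path $D$ has $y(D)>T(x)$ and
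$y(D_{<L})\ge x(P)$ for every layer $L\ne o$ of $D$ and every path $P$ from $o$ to
a parent of $L$.
\item[(S)] If some $D$ satisfies these inequalities for all paths $P$ from $o$ to
$L$ itself, then $y$ trails $x$.
\end{itemize}
For (S), choose in each layer of $D$ the node with the larger $y$-weight.

\subsection{Values and Schedules}
Call a path \emph{pure} if it uses no link. All pure paths from $o$ to the start
of a given track segment have the same value and the same slow time. We call this
time the \emph{schedule}. If part 2 is scheduled to end at $t_0$, then variable
stage $i$ is scheduled to end at $t_0+\ell+i$, and clause stage $j$ to begin at
$t_0+\ell+m+j-1$. So the fast time of a delay line exceeds the scheduled gap by
$\theta/2$.

Complete pure paths on either track contain the same numbers of thin and wide
layers. Let $t_*$ be their slow time and $v_*$ their value.

\begin{lemma}
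\label{lem:value}
Every path that is not pure has value at most $v_*-c$.
\end{lemma}

\begin{IEEEproof}
Compare the accumulated value with that of a pure path to the same place. A link
in part 1 or 2 replaces an $F$ by an $S$, and so increases the deficit by
$\kappa_2-\kappa_1(1+\beta)$. From the end of part 2, reaching a clause stage
through a delay line earns at most $\kappa_1(\ell+m+2m/(1-\theta))$. The lower
track earns at least $\kappa_2(\ell+m)$, which is larger by at least $1$ by
Eq.~\ref{eq:ell}. Other steps leave the deficit unchanged.
\end{IEEEproof}

\begin{lemma}
\label{lem:lead}
Let $C$ be a pure upper path. Give the segments of $C$ their slow times and all
other segments their fast times.
\begin{enumerate}
\item[(a)] Every path other than $C$ takes time at most $t_*-c$.
\item[(b)] Let $D$ be a pure lower path none of whose literals is used by $C$.
Every path from $o$ to a segment of $D$, other than the first, arrives at least
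$c$ ahead of schedule.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Choose $c\le\theta/2$ such that the fast times of $S$ and $F$ are at most $1-c$.
In parts 1 and 2 all paths to a given place have the same number of segments, and
every slow time is at least $1$. Comparing segment by segment, a path that differs
from $C$ there ends part 2 at least $c$ early. On the lower track in these parts,
every path is at least $c$ early after its first segment.

From then on no path loses time within a track. Choosing a literal off $C$ in a
variable stage gains $\theta$. This proves~(a) for paths that end on the upper
track.

A path through a delay line arrives at most $\theta/2$ late. If the literal of the
line is off $C$, it arrives at least $\theta/2$ early. Each clause stage gains
$\theta$, so every path leaves a clause stage at least $\theta/2$ early. This
proves~(b) and the rest of~(a).
\end{IEEEproof}

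\subsection{Estimating the Probability}
Put $t=t_*M$ and $\Phi=\exp(v_*M-\theta t)$. For pure paths $C$ and $D$, let
$\Pr^*$ be the distribution obtained by multiplying the density of $(x,y)$ by
$e^{\theta x(C)+\theta y(D)}$ and normalizing. Then
\begin{equation}
\label{eq:tilt}
 \frac{d\Pr}{d\Pr^*}=\frac{\Phi^2}{1-\theta}\,
 e^{-\theta(x(C)-t)-\theta(y(D)-t)}.
\end{equation}
The layer weights remain independent under $\Pr^*$. The mean weight of a segment
is $M$ times its slow time for $x$ on $C$ and for $y$ on $D$, and $M$ times its
fast time otherwise.

We use Bernstein's inequality in the following form. A signed sum of $N$
independent layer weights deviates from its mean by $s$ or more with probability
at most $2\exp(-c\min\{s^2/N,s\})$. In particular, if the means of two sums along
paths differ by at least $cM$, then the sums appear in the opposite order with
probability $O(e^{-cM/H})$. As $M/H\ge Hm$, such a bound survives a union over
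$n4^H$ events.

\begin{lemma}
\label{lem:yes}
If the formula is satisfiable, then $R_o(t)\ge4^K\Phi^2e^{-O(m)}$.
\end{lemma}

\begin{IEEEproof}
Fix a satisfying assignment and a true literal in each clause. Let $C$ range over
the $2^K$ pure upper paths through the false literals, and $D$ over the $2^K$ pure
lower paths through the chosen literals. For each pair consider the event that
\begin{enumerate}
\item $x(C)$ and $y(D)-y_o$ lie in $(t,t+1]$, and $y_o\in[m,m+1]$;
\item $C$ is the unique heaviest path for $x$, and $D$ is the unique heaviest of
its $2^K$ candidates for $y$;
\item $m+y(D_{<L})-y_o\ge x(P)$ for every layer $L\ne o$ of $D$ and every path $P$
from $o$ to $L$.
\end{enumerate}
By~2) these $4^K$ events are disjoint. By~(S), each implies that $T(x)>t$ and $y$
trails $x$.

Under $\Pr^*$, each of $x(C)$ and $y(D)-y_o$ has mean $t$ and is a sum of two
independent gamma variables with shapes $\Theta(HM)$. By the local limit theorem
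they both lie in $(t,t+1]$ with probability at least $c/(HM)$.

The comparisons in~2) have margin $cM$ in the mean. For $x$ this is
Lemma~\ref{lem:lead}(a), and for $y$ any other candidate uses a fast lane. By
Lemma~\ref{lem:lead}(b), so do the comparisons in~3) beyond the first segment of
$D$, since the margin only grows within a segment. At the $j$th layer of the first
segment, the comparison has at most $2j$ terms and margin at least $m+cj-O(1)$.
Hence 2) and~3) fail with total probability $O(ne^{-cm})$, which is $o(1/(HM))$.

The condition on $y_o$ is independent of all the others and has probability
$e^{-O(m)}$. Each event thus has $\Pr^*$-probability at least $e^{-O(m)}$. By
Eq.~\ref{eq:tilt} its probability is at least $\Phi^2e^{-O(m)}$.
\end{IEEEproof}

Using only the conditions on $x$ in~1) and~2), which do not need the assignment to
be satisfying, the same argument shows for every formula that
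\begin{equation}
\label{eq:single}
 \hat B(t)\ge2^K\Phi e^{-O(m)}.
\end{equation}

\begin{lemma}
\label{lem:no}
If the formula is unsatisfiable, then $R_o(t)\le2^K\Phi^2e^{O(m)}$.
\end{lemma}

\begin{IEEEproof}
We sum, over pairs of paths $(C,D)$, the probability that $x(C)>t$, $y(D)>t$ and
$D$ satisfies~(N). If either path is not pure, Markov's inequality for
$e^{\theta x(C)+\theta y(D)}$ and Lemma~\ref{lem:value} bound this probability by
$O(\Phi^2e^{-cM})$.

For a pure pair, Eq.~\ref{eq:tilt} bounds it by $O(\Phi^2)$ times the
$\Pr^*$-probability of any one inequality in~(N). In the following cases we take
$P$ to follow $C$ and then a link into $D$. The mean of $x(P)$ then exceeds that of
$y(D_{<L})$ by at least $cM$.
\begin{itemize}
\item The paths share a track but use different lanes of some gate. If $C$ uses
lane 0, the first link compares the times $1+\beta$ and $1$. Otherwise the second
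link compares $3+2\beta$ and $3+\beta$.
\item $C$ is lower and $D$ is upper. The link in part 2 compares $1+\beta$ and
$1$.
\item $C$ is upper and $D$ is lower. Declare the literals of $C$ false. Some clause
has only false literals, so $D$ uses a literal of $C$. Its delay line arrives
$\theta/2$ behind schedule.
\end{itemize}
These pairs and the pairs that are not pure contribute $O(\Phi^2e^{-cM/H})$ in
total. In every other pair the paths share a track and all lanes. There are at
most $2^K(4^m+9^m)$ such pairs, and each contributes $O(\Phi^2)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:uniform}(b)]
Take $K=m^r$ for a large fixed integer $r$, and $M=\Theta(K^2m)$. Then $n$ and $t$
are both $\Theta(KM)=\Theta(m^{3r+1})$. Let $\Sigma=V$ and $k=nt=O(n^2)$. By
Lemmas~\ref{lem:basic}(ii) and~\ref{lem:transfer} and Proposition~\ref{prop:two},
$q(k)$ equals $R_o(t)$ up to a factor polynomial in $n$.

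We can compute $\ln\Phi$ to within $1$ in polynomial time. By
Lemmas~\ref{lem:yes} and~\ref{lem:no}, comparing an approximation of $q(k)$ within
$2^{K/4}$ to $2^{3K/2}\Phi^2$ decides the formula. Since
$K=\Theta(n^{r/(3r+1)})$, we have $2^{K/4}\ge\exp(n^{1/3-\epsilon})$ for large $r$
and $m$.

It remains to compare $k$ with $\mu_G$. Take $\theta<1/2$ and $j=(1-2\theta)k$. By
Eq.~\ref{eq:times}, a pure path has mean weight at least $(1-\theta)t$ under
$\Pr$, so $1-\hat B(j/n)\le e^{-cn}$. A Poisson variable with integer mean $j$ is
at least $j$ with probability at least $1/2$. Hence $1-B(j)\le2e^{-cn}$, and
\[
 1-q(j)\le(1-B(j))/A(0)=o(1).
\]
Thus $\mu_G\ge(1-2\theta-o(1))k$, and a small enough $\theta$ gives
$k\le(1+\delta)\mu_G$.
\end{IEEEproof}

The same episodes prove the last assertion of Theorem~\ref{thm:square}, with no
complexity assumption. For an unsatisfiable formula, Eq.~\ref{eq:single} and
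Lemmas~\ref{lem:transfer} and~\ref{lem:no} give $q(k)\le2^{-K}e^{O(m)}B(k)^2$. The
correction factor in the theorem is of constant order, as $p^2k=O(1)$. So
$|E|=\Omega(n^{r/(3r+1)})$.

\subsection{Two Rare Symbols}
\label{sec:rare}
A rare node keeps the runs on different tracks much more effectively than gates
do, because they cannot wait for it at the same time and remain apart there.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rare}]
Take $K=0$ and $M=\Theta(m^r)$ with $r\ge4$. Append to each track a new sink of
rate $\theta$. We keep $t$, $\Phi$ and the notation for paths from the episode
without these sinks, and estimate $R_o(t+M)$ for the new episode.

Suppose the formula is satisfiable. To the event in the proof of
Lemma~\ref{lem:yes} add three independent conditions: the upper sink has
$x$-weight in $(M,M+1]$, and the lower sink has $x$-weight at most $1$ and
$y$-weight above $M$. The first run then finishes in $(t+M,t+M+2]$ and matches the
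lower sink by time $t+2$. Since $y(D)>t+m$, the weights $y$ still trail $x$. Hence
\[
 R_o(t+M)\ge\Phi^2e^{-2\theta M-O(m)}.
\]

Suppose the formula is unsatisfiable, and fix a pair $(C,D)$. Given all other
weights, the new sinks bring both totals above $t+M$ with probability at most
\[
 e^{-2\theta M}e^{\theta(x(C)-t)+\theta(y(D)-t)}.
\]
So the bounds in the proof of Lemma~\ref{lem:no} hold with an extra factor
$e^{-2\theta M}$. In addition, pure paths on the same track lead to the same sink,
where Eq.~\ref{eq:trail} requires $y(D)>t+M$. This has $\Pr^*$-probability
$O(e^{-cM/H})$. All pairs are now covered, and
\[
 R_o(t+M)\le\Phi^2e^{-2\theta M-cM/m}.
\]

Here $n=O(m^2M)$ and $t+M=O(n)$. Let $\Sigma=V$, $p=1/(n-2+2\theta)$ and
$k=(t+M)/p$. As before, $q(k)$ equals $R_o(t+M)$ up to a polynomial factor. The two
cases differ by a factor $e^{cM/m}$, which exceeds $\exp(3n^{1-\epsilon})$ for
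large $r$ and $m$.
\end{IEEEproof}

The hardness carries over to individual lengths.

\begin{corollary}
Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm
approximates $p_G(j)$, for episodes with distinct labels and $j$ in unary, within
$\exp(n^{1/3-\epsilon})$ in the uniform model, or within $\exp(n^{1-\epsilon})$ in
the model of Theorem~\ref{thm:rare}.
\end{corollary}

\begin{IEEEproof}
In both reductions $q(k)\ge e^{-O(n)}$ and $k_0=O(n^2)$. By Lemma~\ref{lem:basic},
the lengths from $k+1$ to some $O(n^3)$ account for at least half of $q(k)$.
Summing the approximations for these lengths approximates $q(k)$.
\end{IEEEproof}

\section{Related Work}
\label{sec:related}
Episodes and their minimal occurrences were introduced in~\cite{mannila}, and
episodes with distinct labels and general partial orders are mined
in~\cite{achar}. Significance based on fixed windows was studied
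in~\cite{gwadera}. The closest work is Tatti's exact computation of
$p_G$~\cite{tatti09} and of moments of a compactness score~\cite{tatti14}. The idea
of recognizing a minimal window by following two scans comes from these papers.
Their running times are measured by the sizes of the machines, so they do not
conflict with our results.

Deciding coverage is NP-complete when labels may repeat~\cite{cule11}. That source
of hardness is absent here, since a greedy scan suffices for all strict
episodes~\cite{cule12}, which include ours. We know of no earlier bounds on the
approximability of $q(k)$ for distinct labels.

The description of one run by heaviest paths with exponential weights is classical
for project networks~\cite{kulkarni} and for growth on partial
orders~\cite{reese}. Exact completion-time probabilities in project networks are
hard to compute~\cite{hagstrom}, and it is NP-complete to decide whether an
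activity can be critical when durations lie in intervals~\cite{chanas}. Our
variable and clause stages adapt the idea behind the hardness of paths with
forbidden pairs~\cite{gabow}. Here all weight vectors are possible, and in the
uniform model all weights have the same law, so conflicts have to be enforced by
the shape of the graph alone.

The upper bound in Proposition~\ref{prop:square} is in the spirit of the
inequality of van den Berg and Kesten~\cite{bk}. Cancelling first-order costs by
two opposite deformations, as in Eq.~\ref{eq:warp}, is a device from statistical
mechanics~\cite{pfister}. For a serial episode the runs are coalescing walks on a
line, for which determinant formulas are available~\cite{sniady}. Those formulas
rely on a linear order.

\section{Discussion and Conclusions}
\label{sec:concl}
For episodes with distinct labels and polynomially bounded lengths, we have found
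the exponent of the best polynomial-time approximation of the upper tail of the
minimal window length, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. It is
$1/3$ in the uniform model. With two rarer symbols no exponent below $1$ is
possible. In the uniform model the probability that a fixed window misses the
episode has an approximation scheme, so the difficulty is caused by minimality
itself.

These results concern relative error for very small probabilities and large
episodes. They do not obstruct estimating the mean by simulation, or exact
computation for small episodes. Nor do they address abnormally short windows.

Two questions remain. Our reduction uses wide layers, but its episodes also
contain many parallel delay lines, and it would be useful to know which structural
restrictions permit an approximation scheme. It is also open to us what replaces
the square law when labels repeat, since one absent symbol can then delay both
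runs at different nodes.

\end{document}
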